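# The Limits of Repeated Rerooting in Binary Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Rerooting a binary graphical model chooses which variable is clamped for free. In recursive conditioning, this choice can be made afresh in every subproblem. We determine how much that can save, for pairwise models and for strategies that depend only on the graph and use no caching. If the uprooted graph is 2-connected, repeated rerooting lowers the recursion depth by at most a factor of 2. We construct models that approach this factor, so that running time T at the best fixed root falls to T^(1/2+o(1)).

Our main result is that little more is gained by allowing arbitrary linear changes of variables over F₂. If these achieve depth D on a model with n variables, then rerooting alone achieves depth (1+ε)D + O((log n/ε)⁵), for every 0 < ε ≤ 1. We also show that a 2-connected graph has treedepth at most 8D. Since D is the contraction\*-depth of the cycle matroid, this replaces an exponential bound from matroid theory by a linear one.

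## 1 Introduction

Weller [14] observed that a binary pairwise model M may be *uprooted* to a model M⁺ that has one more variable and is invariant under flipping all variables. Clamping any variable of M⁺ gives a *rerooted* model equivalent to M. Rowland and Weller [12] extended this to potentials of any order and showed that all the standard inference tasks can be recovered from any rerooting. They also suggested alternating clamping with rerooting, so that each component that comes apart receives its own free clamping.

We study that suggestion for exact inference by recursive conditioning, whose cost is exponential in the depth of the recursion. A single rerooting changes the optimal depth by at most one. Do these savings accumulate? Further, rerooting at X_i is only the special substitution x_j ↦ x_j + x_i (mod 2). Could other linear substitutions do much better?

We make the following contributions for pairwise models.

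- In §3, we construct models on which repeated rerooting asymptotically halves the depth. For 2-connected uprooted graphs, no larger factor is possible.
- In §4, we prove a lower bound for all linear changes of variables, valid on every graph. They beat repeated rerooting by at most a factor 1+ε, up to an additive O((log n/ε)⁵), and never by more than a factor 8.
- In §5, we transfer the results to higher-order potentials given as arbitrary tables, and show that pure potentials behave differently.

The comparisons are between optimal strategies. We do not address the cost of finding one.

### 1.1 Related work

Recursive conditioning [5] and AND/OR search [6] clamp variables and solve components separately. Without caching, their optimal depth is the treedepth td.

Kardoš et al. [10] introduced the matroid parameter now called contraction\*-depth. Chan et al. [4] showed that it is the least dual treedepth obtainable by row operations. In our setting it is the optimal depth D under linear changes of variables. Briański et al. [3] characterized it through extensions of the matroid.

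It is known that D ≤ td − 1 and that cycles have length at most 2^D [10]. A 2-connected graph has treedepth at most its circumference [1], so td ≤ 2^D. This is the strongest earlier bound in this direction that we know of.

Rerooting lets us identify any two vertices. Allowing only adjacent pairs gives, up to an additive constant, contraction-depth [7]. This can be quadratically larger than both treedepth and D, by a construction in [2] together with [1].

For treewidth, the graph and matroid parameters coincide [9], and there is a similar result for branchwidth [11]. Our main theorem is an approximate counterpart for depth. As in that work, the difficulty comes from separations whose sides are disconnected.

## 2 Notation and preliminaries

Let G = (V, E) be the graph of the uprooted model, with n vertices and m edges. Up to a constant, the score of x ∈ F₂^V is Σ_{uv∈E} a_{uv} 1[x_u = x_v]. If M is connected, has at least two variables, and has a nonconstant singleton potential on each, then G is 2-connected. Logarithms are to base 2.

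An *elimination forest* is a rooted forest on V in which every edge of G joins a vertex to one of its ancestors. The treedepth td(G) is the minimum, over such forests, of the largest number of vertices on a path from a root. Conditioning on the model rooted at i has optimal depth td(G − i), which is td(G) − 1 or td(G).

Graphs derived from G may have loops and parallel edges.

**Definition 1 (Rerooting strategy).** Starting from G, apply the following moves until only loops remain.

- *Clamp:* identify two vertices.
- *Split:* partition the edges into two nonempty subgraphs sharing at most one vertex, and continue on each separately.

The *depth* of a strategy is the largest number of clamps on a branch. We write R(G) for the least depth.

To identify u and v is to reroot at u, clamp v to each of its two values, and uproot again. Both resulting models have the same graph, and loops contribute constants. In a split, rerooting at the shared vertex makes the model factorize.

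The *cut space* of G is C(G) = {(x_u + x_v)_{uv∈E} : x ∈ F₂^V}. For a subspace C ⊆ F₂^E and F ⊆ E, let C[F] consist of the vectors of C supported in F.

**Definition 2 (Linear strategy).** Starting from (F, C) = (E, C(G)), apply the following moves until C = 0.

- *Clamp:* replace C by a subspace of codimension at most one.
- *Split:* partition F into nonempty F₁, F₂ with C = C[F₁] ⊕ C[F₂], and continue on each (F_i, C[F_i]).

We write D(G) for the least depth.

Here a clamp branches on an arbitrary parity of the edge variables. D(G) is the contraction\*-depth of the cycle matroid of G [4, 10].

A strategy of depth t, of either kind, computes the partition function or a MAP configuration in time 2^t poly(n) and polynomial space. Every rerooting strategy is linear, and one may always keep the root fixed. Hence

D(G) ≤ R(G) ≤ td(G) − 1.

## 3 Repeated rerooting can halve the depth

**Theorem 3 (At most a factor of two).** If G is 2-connected, then td(G) ≤ 2R(G).

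**Theorem 4 (The factor of two is approached).** For all integers a ≥ 1 and b ≥ 0, there is a 2-connected graph Γ with at most (a+2)·a^b·2^{b(b+1)/2} vertices such that

R(Γ) ≤ a·2^b + 1 and td(Γ) ≥ a(2^{b+1} − 1) + 2 − 2b.

The size bound matters for running time. With a = 1, we have td ≥ 2R − O(log R) and log n = O(log² R). If conditioning at the best fixed root takes time T, repeated rerooting therefore takes time T^(1/2+o(1)), including all polynomial factors.

## 4 Linear changes of variables add little

**Theorem 5 (Rerooting is nearly optimal).** For every simple graph G on n ≥ 2 vertices and every 0 < ε ≤ 1,

R(G) ≤ (1+ε) D(G) + O((log n/ε)⁵),

with an absolute implied constant.

To see the difficulty, colour the edges of a long even cycle alternately red and blue. Clamping one parity, the sum of the red edge variables, makes the two colours independent, although they share every vertex. Rerooting cannot make this split cheaply.

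Our proof uses a different split. It isolates the parts of the graph where the colours interleave, and represents each by the edge that the linear strategy needs to finish soonest. It then follows the linear strategy on the resulting minor.

The next result has no error term, so it is informative at small depths too.

**Theorem 6 (A linear bound).** If G is 2-connected, then td(G) ≤ 8D(G). For every graph, R(G) ≤ 8D(G).

**Corollary 7.** For any sequence of 2-connected simple graphs with D/log⁵ n → ∞, we have R = (1+o(1))D and td ≤ (2+o(1))D. The constant 2 cannot be lowered.

Indeed, Theorems 3 and 5 give the two estimates. The graphs of Theorem 4 with a = 1 satisfy the hypothesis by Theorem 6, and they have td ≥ (2−o(1))D.

## 5 Higher-order models

For a higher-order model, let G join every two variables that share an uprooted potential. After any identifications, the non-loop edges of a clique lie on one side of every split. Thus each rerooting strategy for G is valid for the model.

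Conversely, a linear strategy that works for arbitrary flip-invariant tables on the given hyperedges must work for sums of pairwise terms, so it is a strategy for G. All the results above therefore hold for potentials of any order, when these are treated as arbitrary tables.

The restriction is needed. Place a pure 4-potential [12] on each face of an ℓ × ℓ grid with open boundary. The face parities are linearly independent, so a linear change of variables turns all the potentials into singletons, giving depth 1. Yet G contains the grid, so R(G) ≥ td(G)/2 ≥ ℓ/2.

## 6 Conclusion

For conditioning without caching, the free clampings supplied by rerooting can add up to a quadratic speedup. On pairwise models with 2-connected uprooted graphs and depth much larger than log⁵ n, no linear change of variables improves on this exponent. We have not optimized the error term in Theorem 5 or the constant in Theorem 6, and their best values remain open.

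# APPENDIX

The proofs are arranged as follows:

- §7.1 proves Theorems 3 and 4.
- §7.2 develops the tools used for §4.
- §7.3 proves Theorem 5.
- §7.4 proves Theorem 6.

**Notation.** For a set F of edges of H, the graph H∖F is obtained by deleting F, and H.F by contracting every edge outside F. Thus C(H.F) = C(H)[F], while C(H∖F) is the projection of C(H) that forgets F. Identifying two vertices replaces the cut space by a subspace of codimension at most one. A *block* is a connected loopless graph with at least one edge and no cut vertex. In a block, any two edges lie on a common cycle.

## 7 Proofs

### 7.1 Proofs for §3: The factor of two

**Theorem 3.** If G is 2-connected, then td(G) ≤ 2R(G).

*Proof.* Every graph met by a rerooting strategy is connected, and passing to one side of a split is the same as contracting the other side. So each such graph is a quotient of G with some loops removed.

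Call a vertex of G *intact* if it is alone in its class. An intact vertex v carries no loop. It is not a cut vertex of the quotient, since G − v is connected.

We claim that if U is a set of intact vertices with G[U] connected, and the remaining strategy has depth t, then td(G[U]) ≤ 2t. We use induction from the end of the strategy.

- At the end there is only one class, so no vertex is intact.
- A clamp affects at most two vertices of U. Delete them and apply induction to the remaining components.
- In a split, the shared vertex is not intact. Hence U lies on one side and stays intact there.

Taking U = V proves the theorem. ∎

**Theorem 4.** For a ≥ 1 and b ≥ 0, some 2-connected graph on at most (a+2)·a^b·2^{b(b+1)/2} vertices has R ≤ a·2^b + 1 and td ≥ a(2^{b+1} − 1) + 2 − 2b.

*Proof.* We build graphs Γ_i, each with two distinguished vertices called *poles*. Let Γ₀ = K_{a+2}. For i ≥ 1, put p = a·2^{i−1}. Take p disjoint copies of Γ_{i−1} and two new vertices, which are the poles of Γ_i. Join all 2p+2 old and new poles into a clique.

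Each Γ_i is 2-connected, and |V(Γ_i)| ≤ 2p|V(Γ_{i−1})|. This gives the size bound for Γ = Γ_b.

*Rerooting.* We show that once its poles are identified, Γ_i has a strategy of depth a·2^i. For i = 0 there are a+1 vertices left, so a clamps suffice.

For i ≥ 1, spend p clamps identifying the two poles of each copy, and split the copies off. Each copy needs at most p further clamps by induction. The central clique now has p+1 vertices, so it also needs at most p. The total is 2p, as claimed. Hence R(Γ_b) ≤ a·2^b + 1.

*Treedepth.* Let t = td(Γ_{i−1}), and take any elimination tree of Γ_i. The central clique lies on a path P from the root. For each copy c, there is a path Q_c from the root that contains at least t vertices of the copy and ends at one of them, q_c.

We claim that P ∩ Q_c contains two vertices of copy c. If q_c ∈ P, this holds because t ≥ 2. Otherwise q_c lies in a subtree hanging off P, all of whose outside neighbours are in P ∩ Q_c. By 2-connectivity, the copy contains paths from q_c to its two poles that share only q_c. Both paths leave the subtree, which proves the claim.

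Choose c with P ∩ Q_c longest. Then Q_c contains two vertices from every other copy, so td(Γ_i) ≥ t + 2p − 2. Summing from td(Γ₀) = a+2 gives the result. ∎

### 7.2 Tools for §4: Hierarchies

A *hierarchy* is a rooted binary tree with leaf set E. We identify each node with the set of leaves below it. Heights of hierarchies count edges.

Given a subspace C ⊆ F₂^E, give a node N with children N₁, N₂ the nonnegative *cost* dim C[N] − dim C[N₁] − dim C[N₂]. Give a leaf f the cost dim C[{f}]. The total cost of the path from the root to f is

d_C(f) = dim C − Σ_S dim C[S],  (1)

where S ranges over the siblings of the nodes on that path. If the edges of a graph H are labelled by distinct elements of E, we write d_H for d_{C(H)}. This is defined and nonnegative for every f ∈ E, whether or not f is an edge of H.

Suppose H has at least two edges. The children of the lowest node containing E(H) partition E(H) into two *colours* X and Y. We call this the *top split* of H and write λ for the cost of that node. Let H\* be the disjoint union of H.X and H.Y.

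**Lemma 8.** Some hierarchy satisfies d_G(f) ≤ D(G) for all f. Further, every hierarchy of height h has the following properties.

(a) d_H ≥ d_{H.F} + d_{H∖F}. In particular, taking a minor does not increase d_H.

(b) Identifying two vertices increases d_H by at most h.

(c) d_H(f) = λ + d_{H\*}(f) for f ∈ E(H).

*Proof.* Take the tree of splits of an optimal linear strategy, and refine its final parts arbitrarily. Along the branch of f, the dimension falls from dim C(G) to zero. A clamp removes at most one dimension, and splitting off S removes at most dim C(G)[S]. By (1), d_G(f) ≤ D(G).

(a) Let C = C(H), and let π forget the coordinates in F. Then dim C = dim C[F] + dim πC, whereas dim C[S] ≤ dim C[S∩F] + dim (πC)[S]. Substitute into (1).

(b) The first term of (1) does not increase, and each of the at most h subtracted terms falls by at most one.

(c) Replacing C by C[X] ⊕ C[Y] lowers the first term of (1) by λ and leaves the others unchanged. ∎

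**Lemma 9 (Shallow hierarchies).** Let G be simple, with m ≥ 2, and let 0 < ε ≤ 1. Some hierarchy of height O(log m/ε) satisfies d_G ≤ (1+ε)D(G).

*Proof.* Start with the hierarchy from Lemma 8, and put τ = εD/(1 + log m). Partition the internal nodes into heavy paths [13], each continuing to a child with the most leaves. A root-to-leaf path meets at most 1 + log m heavy paths, each in an initial portion.

Cut each heavy path greedily, from the top, into maximal segments of cost at most τ. A node of larger cost forms a segment by itself. Two consecutive segments together cost more than τ, so a root-to-leaf path meets at most

2D/τ + 2(1 + log m) = O(log m/ε)

segments.

Now replace each segment by a Shannon code tree on the subtrees immediately below it. A subtree holding a fraction p of their leaves is placed at depth at most log(1/p) + 1. The logarithms telescope, so the new height is O(log m/ε).

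The total cost of a segment depends only on its top set and the subtrees below it, so it is unchanged. A path can therefore pay more only in segments that it previously traversed in part. There is at most one of these on each heavy path, and it costs at most τ. The increase is at most εD. ∎

We also need a combinatorial description of λ. A *piece* is a connected component of one colour. A *boundary vertex* meets both colours, and the *degree* of a piece is its number of boundary vertices. With r denoting graphic rank, λ = r(X) + r(Y) − r(X∪Y). For connected H, this gives

λ = #boundary vertices − #pieces + 1.  (2)

If H is a block, every piece has degree at least 2, and

Σ_P (deg P − 2) = 2λ − 2.  (3)

In particular, λ ≥ 1 for a block.

### 7.3 Proofs for §4: Rerooting is nearly optimal

Fix a hierarchy of height h ≥ 1 and a number 0 < ε ≤ 1. Put

g = ⌈16h/ε⌉ + 1,  L = 7gh,  N_s(x) = s + s²x.

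For a rerooting strategy, let t(f) be the number of clamps on the branch of f before f becomes a loop. Loops may be discarded as they appear, so the depth is max_f t(f).

**Proposition 10.** Let the edges of H lie below a node of height at most s. Give them positive weights w with total W. Then H has a rerooting strategy such that, for every edge f,

t(f) ≤ (1+ε) d_H(f) + L·N_s(log(W/w(f))).

*Proof.* We use induction on s. Discard loops and split H into its blocks, which increases neither d_H nor W. A single non-loop edge has d_H = 1 and needs one clamp, which also settles s = 0.

So let H be a block with top split (X, Y) of cost λ. The induction hypothesis applies to any graph whose edge labels all lie in X or all lie in Y.

**Step 1: Form two cores.** Mark every piece of degree greater than g, and also one piece of each colour. By (3), the number k of marked pieces satisfies

k ≤ 2λ/(g−1) + 2.  (4)

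Choose a vertex in each marked piece, and merge these vertices into one vertex z, using at most k clamps. Call the result H₀, and let λ₀ be the cost of its top split. We have d_{H₀} ≤ d_H + kh by Lemma 8(b). Also λ₀ ≥ λ − k, since dim C falls by at most k while C[X] and C[Y] can only shrink.

The two pieces containing z are the *cores*. Every other piece has degree at most g.

Next, suppose that two distinct vertices lie in the same X-piece and in the same Y-piece, and that one of these pieces is a core. Identify them, and repeat for as long as possible. Each such clamp lowers the cost of the top split by one, by (2), and leaves H₀.X and H₀.Y unchanged.

Call the result H₁, with top split of cost λ₁. We have used λ₀ − λ₁ further clamps. Write J = H₁\* = H₀\*. By Lemma 8(c),

λ₀ + d_J(f) ≤ d_H(f) + kh for f ∈ E(H).  (5)

In H₁ the cores share only z, and every other piece contains at most one core vertex. Vertices outside the cores have not been merged, so none of them carries a loop or is a cut vertex.

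**Step 2: Describe the rest of the graph.** A non-core edge with both ends in the cores must be a loop, and is finished. The other non-core edges form *bridges*. A bridge K is a component of the graph left by deleting all core vertices, together with all its incident edges.

The core vertices of K are its *terminals*, and j_K is their number. The vertex z is never a terminal. An *X-terminal* is one lying in the X-core, so its edges in K all have colour Y. We define Y-terminals symmetrically.

Call the monochromatic components of K its *cells*. A cell has at most g boundary vertices, of which at most one is a terminal. Each terminal of K lies in exactly one cell of K.

Let B_K be the connected multigraph whose nodes are the cells, with one edge for each vertex shared by two cells. Put β_K = |E(B_K)| − |V(B_K)| + 1. A cycle of K using both colours gives a closed trail in B_K, and so forces β_K ≥ 1.

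Now apply (2) to H₁. The vertex z and the constant 1 cancel the two cores. The other boundary vertices in the cores cancel the non-core pieces that contain them. What remains is

λ₁ = Σ_K (|E(B_K)| − |V(B_K)| + j_K) = Σ_K (j_K − 1 + β_K).  (6)

Let K^X be the image of K in H₁.X. It is connected. Its Y-terminals become z, while its X-terminals stay distinct from each other and from z. Call the images of the terminals *ports*. The graph K^X meets the rest of H₁.X only in its ports. Define K^Y symmetrically.

Call K *two-sided* if it has terminals in both cores.

*Claim.* If K is two-sided and β_K = 0, every edge of K^X lies on a path in K^X between two distinct ports. The same holds for K^Y.

First, K^X has no loops. Every edge of K has an end outside the cores, so there is no loop at z. An X-edge with both ends in one Y-cell would give a cycle using both colours.

Second, for every vertex v of K^X, each component of K^X − v contains a port. There are three cases.

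(i) If v = z, then K^X − v is connected and contains an X-terminal.

(ii) If v is an uncontracted non-core vertex, a component without a port would make v a cut vertex of H₁.

(iii) Suppose v is a contracted Y-cell Q. A component without a port lifts to a connected set of non-core vertices attached only to Q, by X-edges. These edges cannot end at a terminal of Q. Since no non-core vertex is a cut vertex, they end in at least two distinct vertices of Q. This gives a cycle using both colours.

Hence adding a new vertex adjacent to all the ports turns K^X into a block. A cycle through the given edge and an edge at the new vertex proves the claim.

**Step 3: Remove the bridges.** Call K *deferred* if it is two-sided, β_K = 0, j_K ≤ g and w(K) ≤ W/2. Treat each bridge as follows.

(i) If K is not two-sided, merge its terminals with each other and split K off. This takes at most j_K − 1 clamps.

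(ii) If K is two-sided but not deferred, merge its terminals with z and split K off. This takes at most j_K clamps.

(iii) If K is deferred, choose e_K ∈ K minimizing d_{J∖K}(e_K). By symmetry, suppose e_K ∈ X. Extend the path given by the claim to a spanning tree of K^X. Removing e_K divides this tree into parts U ∋ z and U′, each containing a port.

In case (iii), merge with z all the Y-terminals and those X-terminals lying in U. Merge the X-terminals in U′ into one vertex u. This takes at most j_K − 1 clamps. The bridge is now attached only at z and u. From here on we treat it as a single edge zu, with label e_K and weight w(K).

The cores and these new edges form an X-part and a Y-part that share only z. Split them apart, and let H₂ be their disjoint union.

The graph H₂ is a minor of J. In cases (i) and (ii), our identifications are exactly those made by contracting K^X and K^Y. In case (iii), they are those made by contracting K^Y and all of the spanning tree except e_K, then deleting the other edges of K^X. Therefore d_{H₂} ≤ d_J.

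We need a sharper bound at e_K. Consider the intermediate minor of J in which only K has been treated. Up to isolated vertices, it can be obtained from J∖K by adding e_K as an isolated edge and making at most j_K + 1 identifications. Adding the edge raises d(e_K) by one. For every f ∈ K, Lemma 8 and the choice of e_K give

d_{H₂}(e_K) ≤ d_{J∖K}(f) + (g+2)h ≤ d_J(f) − d_{J.K}(f) + (g+2)h.  (7)

Apply the induction hypothesis to both parts of H₂. Their clamps and splits remain valid when each e_K is replaced by its bridge. As soon as e_K becomes a loop, all terminals of K have been merged, and we split K off.

**Step 4: Solve a bridge that has been split off.** Its terminals now form one vertex o. Choose a spanning tree of B_K, and merge with o the β_K vertices that correspond to edges outside this tree.

Take a centroid cell of the tree, and merge its at most g boundary vertices with o. Split off this cell and each remaining subtree, and repeat within the subtrees. There are at most 2^h cells, so at most h+1 rounds are needed.

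After at most β_K + 2gh clamps, each cell P has thus been isolated as the graph P̄ in which all its boundary vertices are merged. The graph J.P is P with some of its boundary vertices merged, so P̄ is obtained from it by at most g identifications. Hence

d_{P̄} ≤ d_{J.P} + gh ≤ d_{J.K} + gh.  (8)

Finish P̄ by induction, using its original weights.

**Step 5: Count the clamps.** Compare the cost of each bridge in Step 3 with its term in (6). The cost can exceed that term only in case (ii) with β_K = 0, and then only by one. If j_K > g, the excess is at most (j_K − 1)/g. Otherwise w(K) > W/2, which holds for at most one bridge.

Steps 1–3 therefore use at most k + (1+1/g)λ₀ + 1 clamps. For any single bridge K, its cost in Step 3 plus β_K exceeds its term in (6) by at most one. So even after adding that β_K, the count is at most

c = k + (1+1/g)λ₀ + 2.

Use (5), then λ₀ ≥ max(0, λ−k) and 1/g ≤ ε/2, and finally (4):

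c + (1+ε)d_J(f) ≤ (1+ε)d_H(f) + 2kh + k + 2 − (ε − 1/g)λ₀
  ≤ (1+ε)d_H(f) + 4kh + 2 − ελ/2
  ≤ (1+ε)d_H(f) + 8h + 2.  (9)

Write x = log(W/w(f)). If f is not in a deferred bridge, then d_{H₂} ≤ d_J and (8) give

t(f) ≤ c + (1+ε)d_J(f) + 4gh + L·N_{s−1}(x).

If f lies in a deferred bridge K, put y = log(W/w(K)), so that 1 ≤ y ≤ x. The edge f first waits for e_K to become a loop, and then passes through Step 4. When we add (7) and (8), the terms d_{J.K}(f) cancel, giving

t(f) ≤ c + (1+ε)d_J(f) + 6gh + 4h + L·(N_{s−1}(y) + N_{s−1}(x−y)).

Apply (9) in both cases. Since g ≥ 17, the additive terms total at most 6gh + 14h ≤ L. In the first case we conclude using 1 + N_{s−1}(x) ≤ N_s(x). In the second, x ≥ 1 gives

1 + N_{s−1}(y) + N_{s−1}(x−y) = 2s − 1 + (s−1)²x ≤ N_s(x). ∎

**Theorem 5.** For every simple graph on n ≥ 2 vertices and 0 < ε ≤ 1, we have R ≤ (1+ε)D + O((log n/ε)⁵).

*Proof.* The case m ≤ 1 is immediate. Otherwise take the hierarchy of Lemma 9, and apply Proposition 10 with unit weights and s = h. This gives

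R ≤ (1+ε)²D + 7gh(h + h² log m).

Here h = O(log m/ε), g = O(h/ε) and m ≤ n². Replace ε by ε/3. ∎

### 7.4 Proofs for §4: A linear bound

Fix the hierarchy of Lemma 8. For a minor H of G with at least one edge, let δ(H) = max_{f∈E(H)} d_H(f). Then δ does not increase under taking minors, and δ(H) ≤ D(G). If F is monochromatic in the top split of H, Lemma 8 gives

δ(H.F) ≤ δ(H) − λ.  (10)

A *necklace* is formed from at least two blocks, called *beads*, by choosing two distinct vertices in each and gluing the beads in a cycle at these vertices. A necklace is itself a block.

**Lemma 11.** Let j ≥ 0 be an integer, and let H be a minor of G that is a necklace. If δ(H.Q) ≥ δ(H) − j for every bead Q, then H has at most b(j) = 2^{j+2} − j − 3 beads.

*Proof.* Suppose q beads contain both colours of the top split. Choose any bead Q and an edge f ∈ Q attaining δ(H.Q). The other beads are the blocks of H∖Q. Each of them that has both colours contributes at least one to the cost, for H∖Q, of the node defining this split. That node lies above f. By Lemma 8(a),

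q − 1 ≤ d_{H∖Q}(f) ≤ d_H(f) − d_{H.Q}(f) ≤ j.

If j = 0, no bead is monochromatic, by (10), so there is at most b(0) = 1 bead.

For j ≥ 1, consider the beads lying entirely in X. If there are at least two, contracting everything else gives a necklace H′ with δ(H′) ≤ δ(H) − 1, and H′.Q = H.Q for each of its beads. By induction, there are at most b(j−1) such beads. This bound also holds if there are fewer than two, and the same argument applies to Y. The total is at most j + 1 + 2b(j−1) = b(j). ∎

**Theorem 6.** If G is 2-connected, then td(G) ≤ 8D(G). For every graph, R(G) ≤ 8D(G).

*Proof.* We show that td(H) ≤ 8δ(H) for every block H that is a minor of G, by induction on the number of edges. Both statements follow, the second by splitting G into blocks. A single edge has treedepth 2 and δ = 1.

For a nonempty proper edge set F of H, its *interior* consists of the vertices all of whose edges lie in F. No interior vertex is a cut vertex of H.F, so each component of the interior lies in one block of H.F. By induction, the interior has treedepth at most 8δ(H.F).

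Consider the multigraph whose nodes are the pieces of H and whose edges are the boundary vertices. If it is a cycle, delete one boundary vertex of H. Otherwise delete all boundary vertices of the pieces of degree at least 3. By (3), there are at most 3(2λ−2) of these. Either way, we have deleted at most 6λ − 5 vertices.

By (10), the interior of a piece of degree at least 3 is then finished at depth at most 6λ − 5 + 8(δ(H) − λ) ≤ 8δ(H).

The remaining pieces form chains whose end vertices have been deleted. Since H is a block, each chain is a sequence of monochromatic blocks Q₁, …, Q_p glued in series. Contracting all edges outside any two or more of them gives a necklace.

Put j_i = δ(H) − δ(H.Q_i). By (10), j_i ≥ λ ≥ 1. By Lemma 11, at most 2^{j+2} indices have j_i ≤ j. Hence

Σ_i 4^{−j_i} ≤ Σ_{j≥1} 2^{j+2}·4^{−j} = 4.

Gilbert and Moore [8] showed that for positive numbers p_i with sum at most 1, there is a binary tree whose i-th leaf from the left has depth at most ⌈log(1/p_i)⌉ + 1. Take p_i = 4^{−j_i−1}, and delete the junction vertices of the chain in the order given by this tree. The interior of Q_i is isolated after at most 2j_i + 3 further deletions. It is therefore finished at depth at most

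(6λ − 5) + (2j_i + 3) + 8(δ(H) − j_i) ≤ 8δ(H). ∎
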